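# Regularized Least-Squares Regression: Learning from a q-wise Independent Sequence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much independence nonparametric regression needs. For every convex symmetric class of bounded functions with finite covering numbers, we identify the minimax risk under pairwise independent sampling up to universal constants. It is the largest squared norm of a random member of the class that has the moments of sampling noise. When the metric entropy at scale $u$ is at most of order $u^{-2\alpha}$, $0<\alpha<1$, and the covariate distribution is given, the optimal rate for $q$-wise independent data is $n^{-1}(n/q)^\alpha\vee n^{-1/(1+\alpha)}$. This holds up to a logarithmic factor that disappears for $q=2$ and for $q\ge n^{\alpha/(1+\alpha)}$. Hence the i.i.d. rate is guaranteed exactly when $q$ is at least of order $n^{\alpha/(1+\alpha)}$. For $\alpha<1/2$, regularized least-squares attains these rates, up to such a factor, with any norm as the regularizer and without knowledge of the covariate distribution.

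*Keywords:* Regularized Least-Squares Regression, Limited Independence, Minimax Rate

## 1. Introduction

Our goal is to find out how much of the independence assumption can be removed before the rates of nonparametric regression deteriorate. Farahmand and Szepesvári [1] showed that regularized least-squares keeps the i.i.d. rate, up to logarithms, under exponential β-mixing. They closed by asking how far the notion of dependence can be relaxed without losing that rate.

Later work has mostly kept the mixing framework. Ziemann and Tu [2] and Ziemann et al. [3] give conditions under which the mixing time affects only lower-order terms. Deb and Mukherjee [4] obtain i.i.d. rates under slow mixing for classes with large bracketing entropy. Hang et al. [5] assume only a Bernstein inequality, at the price of covering numbers in the supremum norm. For reproducing kernel Hilbert spaces (RKHS), Sun and Wu [6] and Sun and Lin [7] treat strong mixing by operator methods.

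We study a different relaxation, in which only the joint laws of $q$ observations at a time are restricted. The case $q=2$ is what a variance calculation, or an "effective sample size", can certify. Pairwise independence suffices for the strong law [8] but not for the central limit theorem [9]. It allows the whole sample to be a function of two observations, so neither independent blocks nor symmetrization is available. Tail bounds for $q$-wise independent sums [10] support a union bound over about $e^q$ functions, which is far too few for a polynomial rate when $q$ is small. To our knowledge, the minimax rates in this setting were not known.

Let $Z_t=(X_t,Y_t)\in\mathcal X\times[-L,L]$, $t\le n$, have a common law $P$, with covariate distribution $\mu$ and regression function $m$. The risk of an estimate $\hat m$ is
$$\mathcal L(m,\hat m)=\int|m-\hat m|^2d\mu. \tag{1}$$
Given a linear space $\mathcal F$ of measurable functions with a norm $J$, the regularized least-squares estimate is
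$$\tilde m_n\in\operatorname*{argmin}_{f\in\mathcal F}\Big\{\frac1n\sum_{t=1}^n|f(X_t)-Y_t|^2+\lambda J^2(f)\Big\},\qquad \hat m_n=T_L\tilde m_n, \tag{2}$$
where $T_L$ truncates to $[-L,L]$.

We make three contributions. First, we characterize the minimax risk under pairwise independence class by class (Theorem 3). The same formula applies to processes that satisfy the i.i.d. moment inequalities up to order $q$. Second, we find the optimal rate for every $q$ under the capacity assumption of [1] (Theorem 4). For pairwise independent data it is $n^{-(1-\alpha)}$ rather than $n^{-1/(1+\alpha)}$, and the loss already occurs for classical Sobolev spaces. Third, we prove a relative deviation inequality (Theorem 7) and use it to show that (2) attains these rates when $\alpha<1/2$ (Theorem 8).

Several earlier ideas enter. Our formula is a randomized relative of the modulus of continuity in optimal recovery [11]. For $q=2$ it resembles the statistical query dimension [12]. For independent data, its role is played by metric entropy [13]. The proofs borrow Krivine's use of the sine function [14], Maurey's empirical method [15], and Pisier's regular ellipsoids [16].

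## 2. Definitions

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mu)$, and $|\cdot|$ for the Euclidean norm. For a random variable or vector $W$, let $\|W\|_p=(\mathbb E|W|^p)^{1/p}$. The empirical measure of the sample is $P_n$. The letter $c$ denotes positive constants that may change from line to line. They are universal, except where Assumption A2 is in force, in which case they depend on its parameters $\alpha$ and $C$.

### 2.1. Limited Independence

Throughout, $q\in\{2,4,6,\dots\}\cup\{\infty\}$. The sample is *$q$-wise independent* if any $q$ or fewer of the $Z_t$ are independent.

Integrating Bernstein's inequality gives a universal $\kappa_0$ such that every i.i.d. sample satisfies
$$\|(P_n-P)g\|_p\le\kappa\Big(\sqrt{\frac{p\,Pg^2}{N}}+\frac{p\|g\|_\infty}{N}\Big) \tag{3}$$
with $\kappa=\kappa_0$ and $N=n$, for all bounded measurable $g$ and $p\ge2$. From now on we fix $\kappa=2\kappa_0+2$.

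**Definition 1.** Let $1\le N\le n$. An identically distributed sample has *order $(N,q)$* if (3) holds for every bounded measurable $g$ and every even $p\le q$.

A $q$-wise independent sample has order $(n,q)$, because an even moment of order $p$ involves at most $p$ observations at a time. A stationary sequence with summable maximal correlations has order $(N,2)$ with $N$ proportional to $n$. By [17, Theorem 2], an exponentially strongly mixing one has order $(N,\infty)$ with $N$ proportional to $n/\log^2n$.

### 2.2. Function Spaces

For $K\subset L^2(\mu)$, let $H(u,K)$ be the logarithm of the number of balls of radius $u$ needed to cover $K$. Let $\mathcal B_R=\{f\in\mathcal F:J(f)\le R\}$, and let $\mathcal N_2(u,\mathcal B_R,x_{1:n})$ be its covering number in the empirical $L^2$-norm.

For measurability, we suppose that there is a countable $\mathcal F_0\subset\mathcal F$ such that each $f\in\mathcal F$ is a pointwise limit of $f_i\in\mathcal F_0$ with $J(f_i)\to J(f)$. Of the following assumptions, the last three are those of [1].

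**Assumption A1 (Limited Independence).** The sample has order $(N,q)$.

**Assumption A2 (Capacity).** There are $C>0$ and $0<\alpha<1$ such that $\log\mathcal N_2(u,\mathcal B_R,x_{1:n})\le C(R/u)^{2\alpha}$ for all $u,R>0$ and all finite sequences $x_{1:n}$.

**Assumption A3 (Boundedness).** $|Y_t|\le L$.

**Assumption A4 (Realizability).** $m\in\mathcal F$.

Apply A2 first to a single point, and then to long samples from a probability measure $Q$. This gives
$$\|f\|_\infty\le e^CJ(f),\qquad \log\mathcal N(u,\mathcal B_1,L^2(Q))\le4Cu^{-2\alpha}. \tag{4}$$

Our rates are expressed through $s=1/(2\alpha)$ and
$$k=N^{\frac{\alpha}{1+\alpha}},\qquad\bar q=q\wedge k,\qquad r=\frac1N\Big(\frac N{\bar q}\Big)^\alpha,\qquad\Lambda=\begin{cases}1,&q=2,\\ \log(ek/\bar q),&q>2.\end{cases} \tag{5}$$
Note that $\bar q\Lambda\le k\le Nr$. If $q\ge k$, then $r=N^{-1/(1+\alpha)}$ and $\Lambda=1$.

### 2.3. Diffuse Random Functions

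**Definition 2.** A random element $f$ of $L^2(\mu)$ with finitely many values is *$(N,q)$-diffuse* if
$$\|\langle f,v\rangle\|_p\le\sqrt{p/N}\,\|v\|\qquad\text{for all }v\in L^2(\mu)\text{ and even }p\le q.$$
For a convex symmetric $K$, let $\varepsilon_{N,q}(K)$ be the supremum of all $\varepsilon$ for which some $(N,q)$-diffuse $f$ takes its values in $\{g\in K:\|g\|=\varepsilon\}$.

Multiplication by an independent random sign preserves these properties, so we always take $f$ symmetric.

## 3. The Minimax Risk

In this section $L=1$, and estimators may depend on $\mu$. Let $\mathcal R_{N,q}(K)$ be the minimax value of $\mathbb E\mathcal L(m,\hat m)$ over samples of size $n$ and order $(N,q)$ with covariate distribution $\mu$ and $m\in K$. Let $\mathcal R_n^{\rm pair}(K)$ be the same quantity for pairwise independent samples.

We need two lemmas. The first produces negative correlations of an exactly prescribed form. Let $\mathfrak G$ be the set of kernels $\Gamma(x,x')=\mathbb E[b(x)b(x')]$, where $b$ is a random function with $|b|\le1$ and $\mathbb E\langle b,v\rangle^2\le\|v\|^2/n$ for all $v$.

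**Lemma 1 (Compensation).** *Let $n\ge2$ and $\Gamma\in\mathfrak G$. There are i.i.d. $X_1,\dots,X_n\sim\mu$ and signs $\sigma_1,\dots,\sigma_n$ such that $\mathbb E[\sigma_t|X_{1:n}]=0$ and*
$$\mathbb E[\sigma_i\sigma_t|X_i,X_t]=-\Gamma(X_i,X_t)/30\qquad(i\ne t).$$

*Proof.* As an operator on $L^2(\mu)$, $\Gamma$ has norm at most $1/n$. By the Cauchy–Schwarz inequality, $|\langle\Gamma(x,\cdot),v\rangle|\le\|v\|/\sqrt n$, so $\|\Gamma(x,\cdot)\|^2\le1/n$ for every $x$.

Put $a(x,x')=\arcsin\Gamma(x,x')$. Since $0\le1-\cos a\le\Gamma^2$, Schur's test shows that the kernel $1-\cos a$ also has operator norm at most $1/n$. Moreover,
$$w(x):=\Big(\int\cos a(x,x')\,\mu(dx')\Big)^{n-1}\ge(1-1/n)^{n-1}\ge1/e.$$

Take i.i.d. $X_1,\dots,X_{2n}\sim\mu$ and independent uniform signs $\sigma_1,\dots,\sigma_n$. Define
$$b'(x)=\frac1{e\,w(x)}\sin\Big(\sum_{i\le n}\sigma_ia(x,X_i)\Big),$$
so that $|b'|\le1$. Let $R_i(x)$ be this sum without its $i$th term. Then $\mathbb E\cos R_i(x)=w(x)$, and therefore
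$$\mathbb E[\sigma_ib'(x)|X_i]=\Gamma(x,X_i)/e.$$

We claim that the kernel $\Gamma'$ of $b'$ lies in $\mathfrak G$. Fix $v$. Deleting the $i$th term changes $\langle b',v\rangle$ by
$$\sigma_i\langle\Gamma(\cdot,X_i),u_1\rangle-\langle1-\cos a(\cdot,X_i),u_2\rangle,\qquad u_1=\frac{v\cos R_i}{ew},\quad u_2=\frac{v\sin R_i}{ew}.$$
The functions $u_1,u_2$ are independent of $(X_i,\sigma_i)$ and satisfy $u_1^2+u_2^2\le v^2$. By the two operator bounds, the change has mean square at most $\|v\|^2/n^2$. As $\langle b',v\rangle$ is centered, the Efron–Stein inequality proves the claim.

Given everything drawn so far, draw $\sigma_{n+1},\dots,\sigma_{2n}$ independently with means $-\tau b'(X_t)$, where $\tau=n/(e(n-1))<1$. Permute the $2n$ pairs at random and keep the first $n$. The resulting law is invariant under a global change of signs, and its pair correlation kernel is
$$-\frac n{2n-1}\,\frac\tau e\,\Gamma+\frac{n-1}{2(2n-1)}\,\tau^2\,\Gamma'=-\theta\Big(\Gamma-\frac12\Gamma'\Big),\qquad\theta=\frac{n\tau}{e(2n-1)}\ge\frac1{2e^2}.$$

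Now let $\Gamma_0=\Gamma$ and $\Gamma_{l+1}=\Gamma_l'$, and use the construction for $\Gamma_l$ with probability $2^{-l-1}$. The kernels telescope to $-\theta\Gamma/2$. Since $\theta/2>1/30$, mixing with independent signs finishes the proof. □

The second lemma runs Maurey's argument in reverse: averages of independent copies of a diffuse function cannot be close to a small net.

**Lemma 2 (Entropy).** *If $K$ is convex and symmetric, then for every even $p\le q$,*
$$\varepsilon_{N,q}^2(K)\le c\,\frac{p+H(\sqrt{p/N},K)}{N}.$$

*Proof.* Let $f\in K$ be diffuse with $\|f\|=\varepsilon$. Put $A=36e^8$ and $j=\lfloor N\varepsilon^2/(Ap)\rfloor$. If $j=0$ there is nothing to prove. Otherwise take independent copies $f_1,\dots,f_j$, and set
$$S=\sum_if_i,\qquad V=\sum_i|\langle f_i,S\rangle-\varepsilon^2|,\qquad W=\sup_{\|v\|\le1}\sum_i|\langle f_i,v\rangle|.$$
Then $\mathbb E\|S\|^2=j\varepsilon^2$ and $\mathbb EV\le j\varepsilon\sqrt{2j/N}\le j\varepsilon^2/32$. Symmetrization and contraction give
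$$\mathbb EW\le j\sqrt{2/N}+2\varepsilon\sqrt j\le3\varepsilon\sqrt j.$$
By Markov's inequality, with probability at least $1/4$,
$$\|S\|\le2\varepsilon\sqrt j,\qquad V\le j\varepsilon^2/8,\qquad W\le12\varepsilon\sqrt j. \tag{6}$$

Let $u=\varepsilon/(96\sqrt j)$, which is at least $\sqrt{p/N}$. By convexity $S/j\in K$. Hence a fixed set of $e^{H(u,K)}$ functions always contains some $v$ with $\|S-v\|\le\varepsilon\sqrt j/96$. On the event (6), this $v$ satisfies
$$\|v\|\le3\varepsilon\sqrt j,\qquad\sum_i|\langle f_i,v\rangle-\varepsilon^2|\le j\varepsilon^2/4.$$
So $\langle f_i,v\rangle\ge\varepsilon^2/2$ for at least $j/2$ indices.

For a fixed $v$ with $\|v\|\le3\varepsilon\sqrt j$, diffuseness gives
$$\mathbb P\{\langle f,v\rangle\ge\varepsilon^2/2\}\le\big(6\sqrt{pj/N}/\varepsilon\big)^p\le e^{-4p}.$$
A union bound yields $1/4\le e^{H(u,K)}2^je^{-2pj}$. Thus $H(u,K)\ge pj/2\ge N\varepsilon^2/(4A)$. □

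We can now characterize the minimax risk.

**Theorem 3 (Minimax Risk).** *Let $\mu$ be any probability measure. Let $K$ be a convex symmetric class of $[-\frac14,\frac14]$-valued functions that is totally bounded in $L^2(\mu)$. For all $n\ge2$, $1\le N\le n$ and $q$,*
$$\tfrac1{482}\,\varepsilon_{n,2}^2(K)\le\mathcal R_n^{\rm pair}(K)\le c\,\varepsilon_{n,2}^2(K),\qquad\quad\tfrac12\,\varepsilon_{N,q}^2(K)\le\mathcal R_{N,q}(K)\le c\,\varepsilon_{N,q}^2(K).$$
*The upper bounds do not require a bound on the functions in $K$. The lower bounds hold even when the covariates are i.i.d.*

*Proof.* **Step 1 (upper bounds).** It suffices to treat samples of order $(N,q)$. Fix $\varepsilon>\varepsilon_{N,q}(K)$ and $0<\eta\le1/(2\sqrt N)$, and put $B=2\kappa+1$. Let $K_0\subset K$ be a finite $\eta$-net. Define the finite subsets of $K$
$$D=(K_0-K_0)/(2B),\qquad S=\{\varepsilon h/\|h\|:h\in D,\ \|h\|\ge\varepsilon\}.$$

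Call $(p,v)$ a *test* if $p\le q$ is even and $\|v\|^2=N/p$. There is a finitely supported probability measure $\nu$ on tests such that
$$\Psi(h):=\int|\langle h,v\rangle|^p\,d\nu(p,v)>1\qquad\text{for all }h\in S.$$
Otherwise the convex hull of the vectors $(|\langle h,v\rangle|^p)_{h\in S}$ would miss $(1,\infty)^S$. A separating hyperplane would then give a diffuse distribution on $S$, contrary to the choice of $\varepsilon$. Since $\Psi(th)\ge t^2\Psi(h)$ for $t\ge1$,
$$\|h\|^2\le\varepsilon^2(1+\Psi(h))\qquad(h\in D). \tag{7}$$

For each test let $\hat y(p,v)=\frac1n\sum_tY_t\,T_{N/p}v(X_t)$. Let $\hat m$ minimize
$$M(f)=\int\Big|\frac{\langle f,v\rangle-\hat y(p,v)}{B}\Big|^pd\nu$$
over $K_0$, and let $m_0\in K_0$ be within $\eta$ of $m$. Three terms contribute to $\|\hat y-\langle m_0,v\rangle\|_p$:

- the fluctuation of $\hat y$, at most $2\kappa$ by (3);
- the truncation bias, at most $1/4$, since $|m|\le1$ and $|z-T_az|\le z^2/(4a)$;
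- $|\langle m-m_0,v\rangle|$, at most $1/2$.

Hence $\mathbb EM(m_0)\le1$. By convexity,
$$\Psi\big((\hat m-m_0)/(2B)\big)\le\tfrac12M(\hat m)+\tfrac12M(m_0)\le M(m_0).$$
So (7) gives $\mathbb E\|\hat m-m_0\|^2\le8B^2\varepsilon^2$. Let $\eta\downarrow0$ and $\varepsilon\downarrow\varepsilon_{N,q}(K)$.

**Step 2 (lower bound for order $(N,q)$).** Let $P_f$ be the law with $X\sim\mu$, $Y\in\{\pm1\}$ and regression function $f$. Let $f,f'$ be independent copies of a diffuse element of $K$ of norm $\varepsilon$. Given them, draw the sample i.i.d. from $P_{f+f'}$.

Conditionally on $f$ alone, each observation has law $P_f$, and
$$(P_n-P_f)g=(P_n-P_{f+f'})g+\langle f',\tilde g\rangle,\qquad\tilde g(x)=\tfrac12\big(g(x,1)-g(x,-1)\big).$$
We have $P_{f+f'}\le\frac43P_f$ and $\|\tilde g\|^2\le\frac43P_fg^2$. Thus (3) holds with the constant $\sqrt{4/3}\,(\kappa_0+1)\le\kappa$, so the sample has order $(N,q)$ and $m=f$.

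The experiment is symmetric in $f$ and $f'$. Every estimator therefore satisfies
$$\mathbb E\|\hat m-f\|^2=\tfrac12\mathbb E\big[\|\hat m-f\|^2+\|\hat m-f'\|^2\big]\ge\tfrac14\mathbb E\|f-f'\|^2=\tfrac12\varepsilon^2. \tag{8}$$

**Step 3 (exact pairwise independence).** Take $(N,q)=(n,2)$ and let $\Sigma(x,x')=\mathbb E[f'(x)f'(x')]$. Given $f$, the labels $Y_i,Y_t$ of Step 2 have conditional covariance $\Sigma(X_i,X_t)$ given $X_i,X_t$.

We build a second sample with the opposite sign of covariance. Apply Lemma 1 to $\Sigma/2\in\mathfrak G$. Independently for each $t$, let $Y_t=\sigma_t$ with probability $1/2$, and otherwise let $Y_t$ be a fresh sign with mean $2f(X_t)$. These labels have conditional means $f(X_t)$ and conditional covariances $-\Sigma(X_i,X_t)/240$.

Use the first sample with probability $1/241$ and the second otherwise. The covariances cancel, and uncorrelated signs are independent. So, given $f$, the observations are pairwise independent with law $P_f$. By (8), the average risk is at least $\varepsilon^2/482$. □

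Next we evaluate the risk under the capacity assumption.

**Theorem 4 (Optimal Rates).** *Let $0<\alpha<1$.*

*(a) Under A2, $\mathcal R_{N,q}(\mathcal B_1)\le cr$ for every $\mu$.*

*(b) Let $N=n\ge n_0(\alpha)$ and let $q$ be arbitrary. There are a distribution $\mu$ and a space $(\mathcal F,J)$, satisfying A2 with $C$ depending only on $\alpha$, with the following property. For every estimator, some $q$-wise independent sample with i.i.d. covariates and $J(m)\le1$ has*
$$\mathbb P\big\{\mathcal L(m,\hat m)\ge r\Lambda^{-\alpha}/48\big\}\ge1/12.$$

The ratio of $r\Lambda^{-\alpha}$ to $n^{-1/(1+\alpha)}$ is $(k/(\bar q\Lambda))^\alpha$. The i.i.d. rate therefore holds uniformly over the spaces satisfying A2 if and only if $q/n^{\alpha/(1+\alpha)}$ stays bounded away from zero.

*Proof.* Part (a) follows from Theorem 3, (4) and Lemma 2, with $p$ the smallest even integer not less than $\bar q$. We prove (b).

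**Step 1 (a code).** Let $d=\lceil(n/(\bar q\Lambda))^\alpha\rceil\ge k$, and let $\mu$ be uniform on $\mathcal X=\{1,\dots,d\}$. Let $2^t$ be the smallest power of two exceeding $\sum_{i<q}\binom{d-1}i$. The Gilbert–Varshamov greedy choice gives $h_1,\dots,h_d\in\mathbb F_2^t$, any $q$ or fewer of which are linearly independent. For uniform $z\in\mathbb F_2^t$, the signs $\omega(x)=(-1)^{z\cdot h_x}$ are $q$-wise independent and uniform.

Let $\mathcal C$ be the set of values of $\omega$, and put $\ell=1+\log(1+2|\mathcal C|/d)$. Then $\ell\le5\bar q\Lambda$:

- If $q=2$, this follows from $|\mathcal C|\le2d$.
- If $2<q\le k$, use $|\mathcal C|\le2(ed/q)^q$ and $d/q\le2(k/q)^2$.
- If $q>k$, use $|\mathcal C|\le2^d$ and $d\le2k$.

**Step 2 (the space).** Put $a^2=d/(12n)$. Let $J$ be the norm whose unit ball is the convex hull of $\pm a\mathcal C$. Fix an empirical norm. By Maurey's argument, averages of $j$ vertices form an $a/\sqrt j$-net. For $j\le d$, the logarithm of their number is at most
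$$\log\binom{2|\mathcal C|+j-1}{j}\le j\big(\ell+\log(d/j)\big).$$

Let $u_0=a\sqrt{\ell/d}$ and $u=\vartheta u_0$. The entropy at scale $u\ge a$ is zero. For $u_0\le u<a$, the choice $j=\lceil a^2/u^2\rceil$ bounds it by $4d\vartheta^{-2}(1+\log\vartheta)$. For $u<u_0$, a volume comparison bounds it by $4d+d\log(3/\vartheta)$. In all cases it is at most $c_\alpha du_0^{2\alpha}u^{-2\alpha}$. Since $du_0^{2\alpha}=d(\ell/(12n))^\alpha\le2$, A2 holds.

**Step 3 (the sample).** Let $\omega,\omega'$ be independent codewords and let $m=a\omega$. Draw i.i.d. covariates. Let $E$ be the event that no point is drawn more than $2n/d$ times. For $n\ge n_0(\alpha)$,
$$\mathbb P(E)\ge1-de^{-n/(3d)}\ge1/2.$$
Outside $E$, let the labels be independent signs with means $m(X_t)$.

On $E$, fix a point $x$. Let $P_\pm$ be the law of the labels at $x$ when they are independent signs with mean $\pm a$. The Kullback–Leibler divergence between $P_+$ and $P_-$ is at most $3a^2\cdot2n/d=1/2$, so their total variation distance is at most $1/2$. Let $Q_0$ be the normalized minimum of $P_+$ and $P_-$. Then $Q_{\pm2}=2P_\pm-Q_0$ are probability measures. Draw the labels at $x$ from $Q_{\omega(x)+\omega'(x)}$, independently over $x$.

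Condition on $\omega$ and the covariates. Any $q$ labels involve at most $q$ points, at which the values of $\omega'$ are independent and uniform. Since $(Q_{\pm2}+Q_0)/2=P_\pm$, these labels are independent with the correct means. Hence the sample is $q$-wise independent given $\omega$.

**Step 4.** The codewords differ on average in half of their coordinates. Therefore $\|a\omega-a\omega'\|\ge a$ with probability at least $1/3$. On $E$ the experiment is symmetric in $\omega$ and $\omega'$. It follows that $\|\hat m-m\|\ge a/2$ with probability at least $\frac12\cdot\frac13\cdot\frac12$. Finally, $a^2/4\ge r\Lambda^{-\alpha}/48$. □

*Remark 1 (Sobolev spaces).* Let $\mu$ be uniform on $[0,1]$. Let $K$ be a fixed small ball of the norm $\int|f|+\int|f^{(s)}|$, where $s\ge2$ is an integer. Then A2 holds with $\alpha=1/(2s)$ [18].

The class contains $d$ bumps with disjoint supports and squared norm $cd^{1-2s}$. A uniformly chosen bump is $(n,2)$-diffuse once $d^{2s}\ge cn$. By Theorems 3 and 4(a),
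$$\mathcal R_n^{\rm pair}(K)\asymp n^{-(2s-1)/(2s)}.$$
This is the rate of the best *linear* estimator under independent noise [19]. Under pairwise independence, the advantage of nonlinear methods on this class is lost entirely.

Four-wise independence restores it. In a sufficiently regular wavelet basis, the coefficients of $f\in K$ at level $l$ satisfy $\sum_i|\theta_{li}|\le c2^{-l(s-1/2)}$. If $f$ is $(n,4)$-diffuse, then $\mathbb E\theta_{li}^2\le2/n$ and $\mathbb E\theta_{li}^4\le16/n^2$. Hölder's inequality gives
$$\mathbb E\sum_i\theta_{li}^2\le c\min\{2^l/n,\ 2^{-2l(s-1)/3}n^{-2/3}\}.$$
Summing over $l$ yields $\varepsilon_{n,4}^2(K)\le cn^{-2s/(2s+1)}$, the i.i.d. rate.

*Remark 2 (Convexity).* Convexity cannot be dropped. Take $q=2$ and $d=\lceil n(\log n)^{-1/\alpha}\rceil$ in the proof of Theorem 4. The finite class $a\mathcal C$ has entropy at most $cu^{-2\alpha}$, while Steps 3 and 4 force a risk of order $(\log n)^{-1/\alpha}$.

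*Remark 3 (Stationarity).* The lower bounds also hold, with other constants, for stationary sequences. Given $m$, concatenate independent samples of size $2n$ and shift by a uniform offset. The first $n$ observations then lie within one of these samples with probability at least $1/2$.

## 4. Relative Deviation Inequality

The estimator of Theorem 3 uses $\mu$. To analyze (2), we must also compare empirical and population norms uniformly over $\mathcal F$. We first extend (3) to vector-valued functions.

**Lemma 5.** *Under A1, for every bounded measurable $\psi$ with values in a Euclidean space and every even $p\le q$,*
$$\|(P_n-P)\psi\|_p\le c\Big(\sqrt{\frac{p\,P|\psi|^2}N}+\frac{p\sup|\psi|}N\Big).$$

*Proof.* Let $S^2=P|\psi|^2+(p/N)\sup|\psi|^2$ and $a=S\sqrt{N/p}$. For a standard Gaussian vector $\zeta$,
$$\sqrt{2/\pi}\,|(P_n-P)\psi|=\mathbb E_\zeta|(P_n-P)(\zeta\cdot\psi)|\le\mathbb E_\zeta|(P_n-P)T_a(\zeta\cdot\psi)|+\frac{(P_n+P)|\psi|^2}{4a}.$$
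By Minkowski's inequality and (3), the first term has $L^p$-norm at most $2\kappa S\sqrt{p/N}$. Applying (3) to $|\psi|^2$ gives $\|P_n|\psi|^2\|_p\le cS^2$. The second term therefore has $L^p$-norm at most $cS\sqrt{p/N}$. □

In a finite-dimensional Euclidean space, a *cylinder of size $(d,\tau)$* is a set $U+E$. Here $U$ is a subspace of dimension at most $d$, and $E$ is a nondegenerate centered ellipsoid in $U^\perp$ whose squared semi-axes sum to at most $\tau$. The next result is proved in the appendix.

**Proposition 6.** *Let $\alpha<1/2$. Let $A$ be a compact convex symmetric subset of a finite-dimensional Euclidean space, with entropy at most $4Cu^{-2\alpha}$ at every scale $u$. Let $d\in\mathbb N$ and $0<j\le d$. Then, with $c$ depending only on $\alpha$ and $C$:*

*(a) $A$ is contained in a cylinder of size $(d,cd^{2-2s})$;*

*(b) $A$ is covered by at most $e^j$ translates of a cylinder of size $\big(d,cd^{2-2s}j^{-1}\log^2(ed/j)\big)$.*

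Write $\|f\|_\lambda^2=\|f\|^2+\lambda J^2(f)$ and $\xi(x,y)=y-m(x)$. After a change on a null set, $|\xi|\le2L$.

**Theorem 7 (Relative Deviation Inequality).** *Let A1–A3 hold, and suppose that either*

*(i) $\alpha<1/2$ and $\rho=r\Lambda^\alpha$, or*

*(ii) $J$ is induced by an inner product and $\rho=N^{-1/(1+\alpha)}$.*

*Then, for every $\lambda\ge\rho$, the variable*
$$\Delta=\sup_{f\in\mathcal F\setminus\{0\}}\max\Big\{\frac{|(P_n-P)f^2|}{\|f\|_\lambda^2},\ \frac{|P_n(\xi f)|}{L\sqrt\lambda\,\|f\|_\lambda}\Big\}$$
*satisfies $\mathbb E\Delta^2\le c\rho/\lambda$.*

*Proof.* **Step 1 (a finite domain).** By the measurability convention, homogeneity and monotone convergence, it suffices to consider a finite set $F$ of functions with $\|f\|_\lambda^2=\lambda$. For such a set we must show that
$$\Big\|\max_{f\in F}\big(|(P_n-P)f^2|\vee L^{-1}|(P_n-P)(\xi f)|\big)\Big\|_2\le c\sqrt{\lambda\rho}. \tag{9}$$
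Here we used $P(\xi f)=0$.

Choose a measurable $\pi:\mathcal X\to\mathcal X$ with finite range $\mathcal X_0$ that makes $\max_F\|f-f\circ\pi\|_\infty$ as small as we wish. It then suffices to prove (9) for the functions $f\circ\pi$, and we may assume $\|f\circ\pi\|^2\le2\lambda$.

Mix the law of $\pi(X)$ with a small multiple of the uniform law on $\mathcal X_0$. This gives a fully supported probability measure $\nu$ that dominates half the law of $\pi(X)$ and has $\nu f^2\le3\lambda$ on $F$. Let $A\subset\mathbb R^{\mathcal X_0}$ be the closure of the restriction of $\mathcal B_1$. It contains the restriction of $F$.

**Step 2 (a bounded kernel).** We claim that some positive definite matrix $G$ satisfies
$$\max_xG(x,x)\le c,\qquad hh^\top\preceq G\quad\text{for all }h\in A.$$

In case (ii), $A$ is an ellipsoid that is uniformly bounded by (4). We take its matrix plus the identity.

In case (i), let $Q$ be any probability measure on $\mathcal X_0$, and let $Q'$ be its average with the uniform one. Proposition 6(a) with $d=1$, together with (4), places $A$ in an ellipsoid of $L^2(Q')$ whose squared semi-axes have bounded sum. Its matrix $G_Q$ satisfies $hh^\top\preceq G_Q$ on $A$ and $\sum_xQ(x)G_Q(x,x)\le c_1$. Some convex combination of the $G_Q$ has all diagonal entries below $2c_1$. Otherwise a separating hyperplane would give a $Q$ violating the last bound. This combination is the required $G$.

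**Step 3 (a cover).** Let $d=\lceil N\rho\rceil\ge k$. Let $p\le3\bar q$ be the smallest even integer not less than $\bar q$. We claim that, in $L^2(\nu)$, the set $A$ is covered by at most $(ek/\bar q)^{p/2}$ translates of a cylinder $U+E$ of size $(d,cd^2/N)$.

- In case (ii), a volume comparison and (4) bound the $i$th semi-axis of $A$ by $ci^{-s}$. One cylinder suffices, since $\sum_{i>d}i^{-2s}\le cd^{1-2s}\le cd^2/N$.
- In case (i) with $q=2$, use Proposition 6(a) and $d^{2s}\ge N/2$.
- In case (i) with $q>2$, use Proposition 6(b) with $j=\bar q\Lambda/2$. Here $\log(ed/j)\le c\Lambda$ and $d^{2s}\ge N\Lambda/\bar q$.

Choose one member of $F$ from each translate that meets $F$, and call the resulting set $F'$. Let $|\cdot|_E$ be the norm of $E$, and let $\Pi$ be the projection onto $U^\perp$. Define a positive definite matrix $M$ by
$$h^\top Mh=h^\top G^{-1}h+|\Pi h|_E^2+\nu h^2/\lambda.$$
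On $\mathcal X_0$, every $f\in F$ equals $g+h$ with $g\in F'$ and $h^\top Mh\le4+4+12=20$.

Set $\phi(x)=M^{-1/2}e_{\pi(x)}$, where $e_x$ denotes a coordinate vector. Then
$$f\circ\pi=g\circ\pi+w\cdot\phi,\qquad|w|^2\le20. \tag{10}$$
The first term of $M$ gives $\sup|\phi|^2\le\max_xG(x,x)\le c$. The sum $\sum_x\nu(x)M^{-1}(x,x)$ is the trace of the inverse of the operator representing this quadratic form in $L^2(\nu)$. By the other two terms of $M$, it is at most $\lambda d+cd^2/N$. Hence $P|\phi|^2\le c\lambda d$.

**Step 4 (moments).** Write $g$ for $g\circ\pi$, and define
$$\psi_0=(\phi\otimes\phi,\ \xi\phi/L),\qquad\psi_g=(g^2,\ g\phi,\ \xi g/L).$$
These functions are bounded by $c$, with $P|\psi_0|^2\le c\lambda d$ and $P|\psi_g|^2\le c\lambda$. By (10), the maximum in (9) is at most
$$c|(P_n-P)\psi_0|+c\max_{g\in F'}|(P_n-P)\psi_g|.$$

By Lemma 5 with exponent $2$, the first term has $L^2$-norm at most $c(\sqrt{\lambda d/N}+1/N)$. By Lemma 5 with exponent $p$, the second has $L^2$-norm at most
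$$c|F'|^{1/p}\big(\sqrt{\lambda p/N}+p/N\big)\le c\big(\sqrt{\lambda k/N}+k/N\big).$$
Since $k\le d\le2N\rho$ and $\rho\le\lambda$, this proves (9). □

## 5. Analysis of Regularized Least-Squares Estimates

We now bound the risk of (2). As usual, we suppose that a measurable minimizer exists.

**Theorem 8.** *Let A1–A4 hold, and let $\rho$ be as in case (i) or (ii) of Theorem 7. There is a constant $c_0$, depending only on $\alpha$ and $C$, such that for every $0<\delta<1$ and $\lambda\ge c_0\rho/\delta$,*
$$\mathcal L(m,\hat m_n)\le16\lambda\big(L^2+2J^2(m)\big)$$
*with probability at least $1-\delta$.*

For fixed $\delta$, $\alpha<1/2$ and $q$-wise independent data, the rate is $r\Lambda^\alpha$, against the lower bound $r\Lambda^{-\alpha}$ of Theorem 4. The two agree for $q=2$, where they are of order $n^{-(1-\alpha)}$. They also agree for $q\ge n^{\alpha/(1+\alpha)}$, where they equal $n^{-1/(1+\alpha)}$.

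Case (ii) is in the spirit of the operator analyses [6, 7], and we include it for contrast. In an RKHS, pairwise independence costs nothing. Thus two spaces with the same entropy exponent can need very different amounts of independence.

*Proof.* By Theorem 7 and Markov's inequality, $\Delta\le1/2$ with probability at least $1-\delta$. Let $f=\tilde m_n-m$. Comparing the objective in (2) at $\tilde m_n$ and at $m$ gives
$$P_nf^2+\lambda J^2(\tilde m_n)\le2P_n(\xi f)+\lambda J^2(m).$$
The triangle inequality implies $J^2(\tilde m_n)\ge\frac34J^2(f)-3J^2(m)$. On the event $\Delta\le1/2$ we therefore have
$$\tfrac14\|f\|_\lambda^2\le L\sqrt\lambda\,\|f\|_\lambda+4\lambda J^2(m)\le\tfrac18\|f\|_\lambda^2+2L^2\lambda+4\lambda J^2(m).$$
Truncation does not increase the distance to $m$, so $\mathcal L(m,\hat m_n)\le\|f\|_\lambda^2$. The result follows. □

*Remark 4.* Some restriction on $\alpha$ is necessary in case (i). Let $\mathcal X$ be the plane over a prime field with more than $n$ elements. Let $X_t=A+tB$ with $A,B$ independent and uniform, and let $Y_t=1$. This sample is pairwise independent and lies on a line.

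Let $\mathcal B_1$ be the absolutely convex hull of the indicators of lines and the constant $1/2$. Lines have VC dimension two, so A2 holds with $\alpha=2/3$ and a universal $C$ [20, Theorems 2.6.4 and 2.6.9]. Also $J(m)\le2$. The indicator of a line fits the data exactly, so $J(\tilde m_n)\le1$ and $\int|\tilde m_n|\,d\mu\le1/2$. Thus $\mathcal L(m,\hat m_n)\ge1/4$ for every $\lambda>0$.

## 6. Conclusions

Under limited independence, the minimax risk of a convex class is governed by the largest noise-like random function that the class contains. This answers the closing question of [1] along the scale of $q$-wise independence. Pairwise independence preserves the i.i.d. rate in every RKHS. For Sobolev spaces with an integrable derivative of order at least two, four-wise independence preserves it and pairwise independence does not. The capacity assumption alone requires $q$ of order $n^{\alpha/(1+\alpha)}$.

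Two gaps remain. We have not determined the power of $\Lambda$ in the optimal rate when $2<q\ll n^{\alpha/(1+\alpha)}$. Also, for general norms with $\alpha\ge1/2$ our optimal estimator uses $\mu$, and we do not know which rates are attainable without it.

## Appendix A.

We prove Proposition 6 from John's theorem and the following result. It is Theorem 7.13 of Pisier [16] combined with Carl's inequality (Theorem 5.2 there).

**Lemma 9 (Pisier).** *There is a universal $\kappa_1$ with the following property. Let $0<\gamma\le1/2$, and let $A$ be a compact convex symmetric set spanning a space of dimension at most $d$. Then there is a centered ellipsoid $D$ in that space such that, for all $0<j\le d$ and*
$$t=\kappa_1\gamma^{-1/2}(d/j)^{1/2+\gamma},$$
*$A$ is covered by at most $e^j$ translates of $tD$, and $D$ is covered by at most $e^j$ translates of $tA$.*

*Proof of Proposition 6.* We begin with (b). Recall that $s>1$, and set
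$$\eta=\tfrac{s-1}6\wedge\tfrac12,\qquad\gamma=\frac\eta{\log(ed/j)},\qquad d_l=2^ld,\qquad w_l=(1-2^{-\eta})2^{-\eta l}.$$
Then $\sum_{l\ge1}w_l\le1$. Let $l^*\ge0$ be the least integer for which $d_{l^*}$ is at least the ambient dimension, and let $U_{l^*}$ be the whole space. We construct subspaces $U_{l^*}\supset\dots\supset U_0$ with $\dim U_l=d_l$ for $l<l^*$.

Given $U_l$ with $l\ge1$, let $A_l$ be the orthogonal projection of $A$ onto $U_l$. Let $D_l$ be its ellipsoid from Lemma 9. The set $A_l$ is covered by $e^{d_l}$ balls of radius $cd_l^{-s}$. Hence $D_l$ is covered by $e^{2d_l}$ balls of radius $c\gamma^{-1/2}d_l^{-s}$.

Let $U_{l-1}$ be spanned by the $d_l/2$ longest axes of $D_l$, allowing axes of length zero. Comparing volumes in $U_{l-1}$ shows that the shortest of these axes has half-length at most $ce^4\gamma^{-1/2}d_l^{-s}$. The same bound holds for all the remaining axes, which span $V_l=U_l\ominus U_{l-1}$.

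Now use the other half of Lemma 9, with $jw_l$ in place of $j$. The projection of $A$ onto $V_l$ is covered by $e^{jw_l}$ balls of radius $\varrho_l$, where
$$\varrho_l^2=c\gamma^{-2}\Big(\frac{d_l}{jw_l}\Big)^{1+2\gamma}d_l^{-2s}\le c\,\frac{\log^2(ed/j)}j\,d^{1-2s}\,2^{l(1-2s+4\eta)}.$$
Here we used $(d/j)^{2\gamma}\le e$ and $2\gamma(1+\eta)\le3\eta$.

Let $E$ be the ellipsoid in $U_0^\perp=\bigoplus_lV_l$ whose semi-axes in $V_l$ equal $\varrho_l/\sqrt{w_l}$. It contains the product of the centered balls of radii $\varrho_l$. Thus $A$ is covered by at most $\prod_le^{jw_l}\le e^j$ translates of $U_0+E$. The squared semi-axes of $E$ sum to at most
$$\sum_l\frac{d_l\varrho_l^2}{w_l}\le c\,\frac{\log^2(ed/j)}j\,d^{2-2s}\sum_{l\ge1}2^{l(2-2s+5\eta)}.$$
The series converges because $5\eta<2(s-1)$. This proves (b).

For (a), repeat the construction with John's ellipsoid, for which $D_l\subset A_l\subset\sqrt{d_l}\,D_l$. The projection of $A$ onto $V_l$ then lies in a single centered ball, with $\varrho_l^2=cd_l^{1-2s}$. The same summation gives the claim. □
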